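# EXACT SUMS OF SQUARES OF MESH-INDEPENDENT DEGREE FOR STABLE POLYNOMIAL VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the integral $J(u)=\int L(t,u,\nabla u)\,dt$ of a polynomial Lagrangian over the unit cube of $\mathbb R^d$, for vector functions $u$ vanishing on the boundary, and its discretization $J_h$ on a uniform mesh. No convexity is assumed. Suppose that $J$ grows quadratically away from finitely many $C^1$ minimizers, and that these are $W^{1,\infty}$ limits of stationary points of $J_h$. (The last condition follows from the growth if $d\le3$, the minimizers are $C^4$ and the quadrature is barycentric.) Fix a box containing the gradients of the minimizers in its interior. We show that, for small $h$, $J_h$ minus its minimum over this box is exactly a weighted sum of $O(h^{-d})$ squares, each of bounded degree in a bounded number of local averages of $u$. A semidefinite program of linear size therefore gives the exact global minimum, and Lasserre's hierarchy terminates at an order independent of $h$. An example with $d=3$ requires averages on $c\log(1/h)$ different scales. For $d=1$ and a unique minimizer one scale suffices, and the Moore–Penrose Newton iteration for the resulting equations converges quadratically in a neighborhood independent of $h$. The degree bounds depend on the problem and are not explicit.

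*Mathematics Subject Classification.* Primary 49M25, 90C23; Secondary 49M15, 49J45.

*Key words and phrases.* Sums of squares, Newton-Raphson method, quasiconvexity, finite convergence, mesh independence.

## 1. Introduction

An overdetermined system $\mathbf f(u)=\mathbf 0$ can be treated by the iteration

$$u^+=u-D\mathbf f(u)^\dagger\,\mathbf f(u),\tag{1}$$

where $\dagger$ denotes the Moore–Penrose inverse [1]. Its fixed points are the stationary points of $\sum f_k^2$. Convergence is quadratic near a zero of $\mathbf f$ at which $D\mathbf f$ is injective. If the residual does not vanish, convergence is in general at best linear.

Levin, Nediak and Ben-Israel [2] applied (1) to the calculus of variations. They add a constant to the Lagrangian, split the result into squares, and replace derivatives by differences. The outcome depends on the splitting and on the constant. In their Example 4 one splitting fails where another succeeds, and in their Table 1 the error decreases only by a nearly constant factor per step. They leave the adaptive choice of the constant open.

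The best possible choice for a discretized integral $J_h$ would be an identity

$$J_h(u)-\theta_h=\sum_k f_k(u)^2,\qquad \theta_h=\min J_h.\tag{2}$$

The equations $f_k=0$ are then consistent, and their solutions are exactly the global minimizers. This paper asks whether (2) can hold with residuals that remain simple as $h\to0$. We consider multiple integrals

$$J(u)=\int_\Omega L(t,u,\nabla u)\,dt\ \to\ \min,\qquad \Omega=(0,1)^d.\tag{3}$$

Here $L$ is a polynomial, and $u$ belongs to the space $X$ of Lipschitz maps into $\mathbb R^p$ that vanish outside $\Omega$. We impose an arbitrary bound on the gradient and allow the corresponding constraints as weights in (2). Each residual may involve a bounded number of neighboring averages of $u$ at one dyadic scale.

Theorem 1 characterizes nonnegative integrals by such representations, up to a term $\varepsilon\|\nabla u\|^2$, for integrands that are polynomial in $(u,\nabla u)$ and vanish to second order at zero. Under the stability, regularity and consistency conditions (P1)–(P3) of § 4, Theorems 2 and 4 give (2) exactly, with $O(h^{-d})$ residuals of bounded degree. Theorem 3 gives the rate of (1) for these residuals when the minimizer is unique. Theorem 5 shows that for $d=p=3$ a fixed proportion of all scales may be needed.

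The degree is obtained by compactness and may be large. The residuals come from a semidefinite program, which also locates a unique minimizer. Thus Theorem 3 shows which rate a good representation gives, but it does not give a cheaper way to find one.

For a fixed polynomial program, Lasserre's hierarchy [3] converges by Putinar's theorem [4]. It terminates under second order conditions, as Nie [5] deduced from work of Marshall [6]. These results give no bound that is uniform in the number of unknowns. The closest work on (3) is by Fantuzzi and Fuentes [7]. For quasiconvex $L$ with a unique minimizer, and with bounds on nodal values instead of gradients, they prove convergence as the order tends to infinity and the mesh is refined. They need the running intersection property, which forces large blocks when $d\ge2$. Pointwise certificates, obtained by adding a divergence to $L$, can miss the minimum when $d,p\ge2$ [8, 9]. Recent semidefinite methods treat polyconvexity [10] and energies convex in the Cauchy–Green tensor [11].

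Our proof uses three known ideas. These are the cut-off argument in Morrey's semicontinuity theorem (see [12]), the square summability over scales of the deviation from affine functions [13], and averaging over shifts as in [14].

## 2. Discretization Scheme

We write $z=(u,\xi)\in\mathbb R^p\times\mathbb R^{p\times d}$, and $Z_R$ for the set of $z$ with all entries in $[-R,R]$. The $L^2$ norm is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the largest supremum of an entry. Distances in $\mathbb R^d$ are taken in the maximum norm. On $X$ we have $\|u\|\le\|\nabla u\|$.

Let $\mathcal T_\ell$ be the Kuhn triangulation of $\mathbb R^d$, cut out by the hyperplanes $t_i\in\ell\mathbb Z$ and $t_i-t_k\in\ell\mathbb Z$. It refines $\mathcal T_{2\ell}$. For $v$ continuous and piecewise affine on $\mathcal T_\ell$, put

$$D_iv(a)=\frac{v(a+\ell e_i)-v(a)}{\ell},\qquad a\in\ell\mathbb Z^d.$$

On each simplex, $\partial_iv$ equals $D_iv$ at one of the vertices, and $\|\nabla v\|^2=\ell^d\sum_a|Dv(a)|^2$. We call $D_iv(a+\ell e_k)-D_iv(a)$ a *second difference*.

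Let $h=1/N$, and let $X_h$ consist of the $u\in X$ that are piecewise affine on $\mathcal T_h$. Choose a point $t_T$ in each simplex $T\subset\overline\Omega$, and set

$$J_h(u)=\sum_T|T|\,L\big(t_T,u(t_T),\nabla u|_T\big),\qquad K_h(R)=\{u\in X_h:\|\nabla u\|_\infty\le R\}.\tag{4}$$

For $d=1$ and left end points this is the Euler scheme of [2]. The same sum for another integrand $W$ is written $W_h(u)$.

Let $\ell_j=2^jh$ and $u_0=u$. Define $u_{j+1}$, piecewise affine on $\mathcal T_{\ell_{j+1}}$, by averaging the nodal values of $u_j$ with the weights $(1,2,1)/4$ in every direction. Its nonzero nodal values lie within $\ell_{j+1}$ of $\Omega$. Hence $u_j$ is supported within $2\ell_j$ of $\Omega$.

**Definition 1.** *A block of order $r$ and level $j$, where $\ell_j\le1/8$, is a cube $a+[0,r\ell_j]^d$ with $a\in\ell_j\mathbb Z^d$. Its variables are the entries of $u_j(b)$ and $Du_j(b)$ at its nodes $b$, regarded as linear forms on $X_h$. The cone $\mathcal M_r(R)$ consists of all sums, over blocks of order $r$, of polynomials*

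$$\sigma_0+\sum_x\sigma_x\,(R^2-x^2).\tag{5}$$

*Here $x$ runs through the variables of the block, and each $\sigma$ is a sum of squares of polynomials of degree at most $r$ in these variables.*

For fixed $r$, only $O(h^{-d})$ blocks have a nonzero variable. We write $f\succeq g$ if $f-g\in\mathcal M_r(R)$ for some $r$ that does not depend on $h$, on the level or on the position. Three rules will be used.

**(R1)** A positive semidefinite quadratic form in the variables of a block is $\succeq0$. Relations of bounded order may be added, and may be integrated over a parameter, since $\mathcal M_r(R)$ is a convex cone of finite dimension.

**(R2)** A combination $x=\sum c_ix_i$ of variables of a block has *weight* at most $C$ if $\sum|c_i|\le C$. Then $C^2R^2-x^2\succeq0$, because $C\sum|c_i|x_i^2-x^2$ is positive semidefinite.

**(R3)** Call $P$ *bounded* if it is a polynomial, with bounded degree and bounded sum of absolute coefficients, in forms of bounded weight from one block. Then $C\pm P$ has the form (5), with $C$ depending only on these bounds and $R$. This follows by induction from

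$$\alpha^2\beta^2-a^2b^2=\beta^2(\alpha^2-a^2)+a^2(\beta^2-b^2),\qquad 2\alpha(\alpha\pm a)=(\alpha\pm a)^2+(\alpha^2-a^2).$$

Consequently, for any linear forms $x,x'$ of that block and any $\eta>0$,

$$P\,xx'\succeq-\tfrac C2\big(\eta x^2+\eta^{-1}x'^2\big).$$

Indeed, $4Pxx'+2C(x^2+x'^2)=(C+P)(x+x')^2+(C-P)(x-x')^2$, and $x,x'$ may be rescaled.

Every block variable is a combination of entries of $Du$ with sum of absolute coefficients at most 1. By the argument for (R2), $\mathcal M_r(R)$ lies in the cone of Lasserre's relaxation of order $r+1$ for $K_h(R)$. In particular, its elements are nonnegative on $K_h(R)$.

The next lemma is a uniform version of a known type of statement, cf. [6].

**Lemma 1.** *Let $\Pi=\{x\in\mathbb R^n:|\lambda_i(x)|\le R_i\}$ be bounded, where the $\lambda_i$ are finitely many linear forms and $R_i>0$. Let $z(x)$ be a vector of linear forms, or the constant 1. Given $0<c<C$ and a bound on the degree, every polynomial $f$ with*

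$$c|z|^2\le f\le C|z|^2\quad\text{on }\Pi$$

*equals $\sigma_0+\sum\sigma_i(R_i^2-\lambda_i^2)$, with sums of squares $\sigma_i$ of degree bounded independently of $f$.*

*Proof.* We use the theorem of Scherer and Hol [15]. It says that a symmetric polynomial matrix which is positive definite on $\Pi$ equals $S_0+\sum S_i(R_i^2-\lambda_i^2)$, where $S_i=T_i^TT_i$ and the $T_i$ are polynomial matrices. Its Archimedean hypothesis holds because $\sum\lambda_i^2$ is positive definite. For $z=1$ this represents each single $f$.

Otherwise we may assume, after changing $c$ and $C$, that $z$ consists of some of the coordinates. The upper bound gives $f=z^TA_0(x)z$ with $A_0$ symmetric and polynomial. At points of $\Pi$ where $z=0$ we have $A_0\ge cI$. This follows from the lower bound at interior points, and by continuity along rays at the others. Put

$$A=A_0+\Lambda\,(|z|^2I-zz^T),$$

so that $f=z^TAz$. For $x\in\Pi$ and a unit vector $e$, the nonnegative number $|z|^2-(z\cdot e)^2$ vanishes only if $z=0$ or $e$ is parallel to $z$. In both cases $e^TA_0e\ge c$. By compactness, $A$ is positive definite on $\Pi$ for large $\Lambda$, and [15] represents $f$.

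The admissible $f$ form a compact set. For each $f_0$ in it, represent $f_0-\frac c2|z|^2$. If $f$ is close to $f_0$, then $f-f_0$ is a combination with small coefficients of monomials times $z_iz_k$. So (R3) represents $\frac c2|z|^2+f-f_0$ in bounded degree. A finite covering completes the proof. □

Let $S_j$ be $\ell_j^d$ times the sum of the squared second differences of $u_j$.

**Lemma 2.** *With $C$ depending only on $d$,*

$$S_j\preceq C\big(\|\nabla u_j\|^2-\|\nabla u_{j+1}\|^2\big),\qquad\|u_j-u_{j+1}\|^2\preceq C\ell_j^2S_j,\qquad\ell_j^d\sum_a|u_j(a)|^2\preceq C\|\nabla u_j\|^2.$$

*In particular, $\|\nabla u_j\|^2\preceq\|\nabla u\|^2$ and $\sum_jS_j\preceq C\|\nabla u\|^2$.*

*Proof.* The value $D_iu_{j+1}(a)$ is an average of values of $D_iu_j$, with weights $(1,3,3,1)/8$ in direction $i$ and $(1,2,1)/4$ in the others. Each finer node receives total weight $2^{-d}$. Hence $\|\nabla u_j\|^2-\|\nabla u_{j+1}\|^2$ is $\ell_{j+1}^d$ times the sum of the variances of these averages. Any two adjacent nodes occur in a common average, which gives the first relation.

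On a cell of level $j+1$, the function $u_j-u_{j+1}$ depends linearly on the values of $u_j$ in a slightly larger cube. It vanishes when these values are affine, that is, when their second differences vanish. Comparing the two quadratic forms and scaling gives the second relation.

The third is the Poincaré inequality along lattice lines. It is a positive semidefinite tridiagonal form, and Cholesky factorization writes it as a sum of squares of forms in two adjacent values. □

## 3. Reduction of the Discretized Problem to a Coarse Mesh

Let $G(t,z)$ be a polynomial with no terms of degree less than 2 in $z$. Put $E(v)=\int_{\mathbb R^d}G(t,v,\nabla v)\,dt$. For $\omega=(t,u,\xi)$, the excess of $G$ is

$$B(\omega;\zeta)=G(t,u,\xi+\zeta)-G(\omega)-G_\xi(\omega)\cdot\zeta.$$

In this section we assume that, for some $\kappa>0$,

$$\int B(\omega;\nabla\psi)\ge2\kappa\|\nabla\psi\|^2\tag{6}$$

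for every fixed $\omega\in[-1,2]^d\times Z_R$ and every compactly supported Lipschitz $\psi$ with $\|\nabla\psi\|_\infty\le(2d+2)R$.

**Lemma 3.** *There are $C,H_1>0$ with the following property. For every fixed $M$, if $0\le j<k\le j+M$ and $\ell_k\le H_1$, then*

$$E(u_j)-E(u_k)\succeq-C\Big(\sum_{i\le k}2^{i-k}S_i+\ell_k^2\|\nabla u\|^2\Big).\tag{7}$$

*The order of this relation depends on $M$, but $C$ and $H_1$ do not.*

*Proof.* Write $v=u_j$, $w=u_k$, $\varphi=v-w$ and $H=\ell_k$. Call level $j$ fine and level $k$ coarse. An integer $K\ge3$ will be fixed below, and we require $H\le1/8$ and $(K+2)H\le1$. We work in fine blocks whose order depends on $K$ and $M$.

The entries of $v,w,\nabla v,\nabla w$ at any point have weight at most 1. At a fine node $b$, the value $w(b)$ is an average of values of $v$ at nodes within $2H$ of $b$. Hence $\varphi(b)/H$, written in terms of $Dv$, has weight at most $2d$. The constants supplied by (R3) below are therefore independent of $M$.

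The *small forms* at a point $t$ are the entries of the following:

- $\varphi(b)/H$, for the vertices $b$ of the fine simplex containing $t$;
- $Hw(a)$, $HDw(a)$ and the second differences of $w$, at coarse nodes $a$ within $(K+2)H$ of $t$.

The integral of the sum of their squares is $\preceq C_K\mathcal E$, where

$$\mathcal E=H^{-2}\|\varphi\|^2+S_k+H^{d+2}\sum_a\big(|w(a)|^2+|Dw(a)|^2\big).$$

Call a polynomial *negligible* if it is $\succeq-\eta\|\nabla\varphi\|^2-C_{K,\eta}\mathcal E$ for every $\eta>0$. By (R3), this holds for the integral of any product

$$(\text{bounded})\times(\text{small form})\times(\text{small form or entry of }\nabla\varphi).$$

With $\omega(t)=(t,w,\nabla w)$, we have

$$E(v)-E(w)=\int\big[G(t,v,\nabla v)-G(t,w,\nabla v)\big]+\int G_\xi(\omega(t))\cdot\nabla\varphi+\int B(\omega(t);\nabla\varphi).\tag{8}$$

*First integral.* Since $G_u$ vanishes at $z=0$, the integrand is a sum of bounded multiples of products of an entry of $\varphi$ with an entry of $w$, $\nabla w$, $\varphi$ or $\nabla\varphi$. Writing $\varphi=H\cdot(\varphi/H)$ shows that the integral is negligible.

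*Second integral.* Let $A$ be the continuous piecewise affine interpolant of the values $Dw(a)$ on the coarse mesh. The entries of $\nabla w-A$ and of $H\nabla A$ are combinations of nearby second differences, with bounded coefficients. Replacing $\nabla w$ by $A$ therefore causes a negligible change. Integration by parts turns the result into

$$-\int\big[G_{\xi t}+G_{\xi u}\nabla w+G_{\xi\xi}\nabla A\big]\cdot\varphi,$$

with the derivatives evaluated at $(t,w,A)$. Since $G_{\xi t}$ vanishes at $z=0$, this is negligible too.

*Third integral.* Consider the windows $Q=a+[0,KH]^d$ with $a\in H\mathbb Z^d$, and their inner cubes $Q^\circ=a+[H,(K-1)H]^d$. Almost every point lies in $K^d$ windows and in $(K-2)^d$ inner cubes. The third integral equals $K^{-d}\sum_Q\int_QB(\omega(t);\nabla\varphi)$. Only windows with $a\in[-1,2]^d$ contribute. Below, $C_0$ denotes constants independent of $K$ and $M$.

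On $Q$, replace $\omega(t)$ by $\omega_Q=(a,w(a),Dw(a))$. The change is a sum of bounded multiples of products of an entry of $\omega(t)-\omega_Q$ with two entries of $\nabla\varphi$. The entries of $t-a$ and $w(t)-w(a)$ are $KH$ times bounded quantities. These terms are $\succeq-C_0KH|\nabla\varphi|^2$. The entries of $\nabla w(t)-Dw(a)$ are sums of at most $dK$ second differences. These terms give a negligible total.

Let $\chi$ equal $\min(1,\operatorname{dist}(\cdot,\partial Q)/H)$ in $Q$ and 0 outside. Let $\psi$ be the fine interpolant of $\chi\varphi$. Then

$$D_i\psi(b)=\chi(b+\ell_je_i)\,D_i\varphi(b)+\varphi(b)\,D_i\chi(b)$$

has weight at most $2d+2$. On $Q^\circ$ we have $\psi=\varphi$. On $Q\setminus Q^\circ$, (R3) gives

$$B(\omega_Q;\nabla\varphi)-B(\omega_Q;\nabla\psi)\succeq-C_0\Big(|\nabla\varphi|^2+\sum_b|\varphi(b)/H|^2\Big),$$

where $b$ runs through the vertices of the fine simplex.

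Rescale $Q$ to $[0,K]^d$. Then $\psi/H$ belongs to one of $M$ fixed spaces of finite dimension. Apply Lemma 1 in the variables $(w(a),Dw(a),\psi/H)$, with $z=D\psi$. The polytope is given by the bound $R$ on $w(a),Dw(a)$ and the bound $(2d+2)R$ on $D\psi$. By (6), its hypothesis holds for $\int_Q B(\omega_Q;\nabla\psi)-\kappa\|\nabla\psi\|^2$, rescaled, uniformly in $a$. Together with (R2) this yields

$$\int_QB(\omega_Q;\nabla\psi)\succeq\kappa\|\nabla\psi\|^2\succeq\kappa\int_{Q^\circ}|\nabla\varphi|^2.$$

Now average over the windows and use $1-(1-2/K)^d\le2d/K$. From (8),

$$E(v)-E(w)\succeq\Big(\kappa-\frac{C_0}K-C_0KH-\eta\Big)\|\nabla\varphi\|^2-C_{K,\eta}\mathcal E.$$

Choose $\eta=\kappa/3$, then $K$, then $H_1$, so that the bracket is nonnegative. Finally, the Cauchy–Schwarz inequality gives

$$|\varphi|^2\preceq\sum_{j\le i<k}2^{k-i}|u_i-u_{i+1}|^2.$$

By Lemma 2, $\mathcal E$ is therefore $\preceq$ a constant times the bracket in (7). □

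**Lemma 4.** *There is $C$, independent of $M$, such that for $n\ge M$ and $\ell_n\le H_1$,*

$$E(u)\succeq\frac1M\sum_{i=n-M+1}^nE(u_i)-\frac CM\|\nabla u\|^2.\tag{9}$$

*Proof.* For each of these $i$, add the relations (7) along the levels $i,i-M,i-2M,\dots$, ending with a possibly shorter step to level 0. Each $k\in\{1,\dots,n\}$ is the upper end of exactly one step in exactly one of the $M$ chains. By Lemma 2, the brackets in (7), summed over all $k$, are $\preceq C\|\nabla u\|^2$. Divide by $M$. □

## 4. Representation of the Discretized Integral as a Sum of Squares

Call $W(t,z)$ a *remainder* if it is a polynomial in $z$ with no terms of degree less than 2, and its coefficients are continuous on $\overline\Omega$. We study the inequality

$$\int_\Omega W(t,v,\nabla v)\,dt\ge0\qquad\text{for all }v\in X.\tag{10}$$

Such a $W$ need not satisfy (6). The next lemma supplies a substitute that does.

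**Lemma 5.** *Let the remainder $W$ satisfy (10), and let $\varepsilon,R>0$. There is a polynomial $G$ satisfying the assumptions of § 3 such that $G\le W+2\varepsilon|z|^2$ on $\overline\Omega\times Z_R$ and*

$$\int_\Omega G(t,v,\nabla v)\,dt\ge-\varepsilon\|\nabla v\|^2\tag{11}$$

*for all piecewise affine $v\in X$ with $\|\nabla v\|_\infty\le R$.*

*Proof.* Take an even $q\ge4$ larger than the degree of $W$. Let $W_1=W+\varepsilon_1(|\xi|^2+|\xi|^q)$, with $\varepsilon_1>0$ so small that $W_1\le W+\varepsilon|z|^2$ on $Z_R$. Define

$$\widehat W(t,u,\xi)=\inf_{\psi\in X}\int_\Omega W_1\big(t,u,\xi+\nabla\psi(s)\big)\,ds\ \le\ W_1(t,u,\xi).$$

For $(t,z)$ in a compact set, coercivity in $\xi$ allows us to restrict the infimum to $\psi$ with $\int|\nabla\psi|^q\le C$. Thus $\widehat W$ is locally the infimum of a bounded equicontinuous family, and is continuous. For a continuous integrand bounded below, this infimum is quasiconvex in $\xi$ [12, Theorem 6.9]. That is,

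$$\int\big[\widehat W(t,u,\xi+\nabla\psi)-\widehat W(t,u,\xi)\big]\ge0$$

for compactly supported Lipschitz $\psi$.

*Oscillation.* Let $v\in X$ be piecewise affine. Cover all but a small part of $\Omega$ by small disjoint cubes on which $v$ is affine. In each cube take a nearly optimal $\psi$ for the data at the center. Add it to $v$, rescaled and repeated so finely that the values of $v$ change arbitrarily little. By the bound on $\int|\nabla\psi|^q$, the integral of $W_1$ for the new function exceeds $\int\widehat W(t,v,\nabla v)$ by arbitrarily little. Hence (10) gives $\int_\Omega\widehat W(t,v,\nabla v)\ge0$.

*Concentration.* Insert $v(t)=\tau\psi((t-t_0)/\tau)$ in (10), divide by $\tau^d$, and let $\tau\to0$. This gives

$$\int W_1(t_0,0,\nabla\psi)\ge\varepsilon_1\int\big(|\nabla\psi|^2+|\nabla\psi|^q\big)$$

for $t_0\in\Omega$, and by continuity for $t_0\in\overline\Omega$. For $|z|\le1$, the excess of $W_1$ at $(t_0,z)$ differs from $W_1(t_0,0,\zeta)$ by at most $C|z|(|\zeta|^2+|\zeta|^q)$. So there is $\rho>0$ with $\widehat W=W_1$ for $|z|\le\rho$.

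*Approximation.* Extend $\widehat W$ to all $t$ through the nearest point of $\overline\Omega$. Mollify in all variables, which preserves quasiconvexity. Approximate the result by a polynomial in $C^2$ on a large compact set. Delete the terms of degree at most 1 in $z$. These terms are small, and they do not affect the excess.

The resulting polynomial $G_0$ is as close as we like to $\widehat W$ on $\overline\Omega\times Z_R$. On $|z|\le\rho/2$ the same holds for the second derivatives in $z$. With $\eta=\varepsilon/4$ we can therefore arrange $|G_0-\widehat W|\le\eta|z|^2$ on $\overline\Omega\times Z_R$. We can also arrange that the left side of (6) for $G_0$ is at least $-\eta\|\nabla\psi\|^2$. Then $G=G_0+3\eta|\xi|^2$ has all the required properties, with $\kappa=\eta$. □

**Theorem 1 (Representation Theorem).** *A remainder $W$ satisfies (10) if and only if for all $\varepsilon,R>0$ there is an $r$ such that*

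$$W_h(u)+\varepsilon\|\nabla u\|^2\in\mathcal M_r(R)\qquad\text{for all sufficiently small }h.\tag{12}$$

*Proof.* Assume (12). Apply it to the interpolants of a smooth compactly supported $v$, and let $h\to0$ and then $\varepsilon\to0$. This gives (10) for such $v$. Every element of $X$ is a uniform limit of such functions with bounded, almost everywhere convergent gradients. So (10) holds.

Conversely, assume (10) and take $G$ from Lemma 5. Lemma 1 applies to $W(t_T,z)-G(t_T,z)+3\varepsilon|z|^2$ on $Z_R$, uniformly in $T$. Summing over $T$ and using Lemma 2 gives

$$W_h(u)\succeq G_h(u)-C_d\,\varepsilon\|\nabla u\|^2,$$

where $C_d$ depends only on $d$. On $T$, the difference $G(t_T,u(t_T),\nabla u)-G(t,u(t),\nabla u)$ is $h$ times a sum of bounded multiples of products of two entries of $u$ or $\nabla u$. Hence $G_h(u)\succeq E(u)-Ch\|\nabla u\|^2$.

Let $H_0\le H_1$, and choose $n$ with $H_0/2<\ell_n\le H_0$. In view of (9), it remains to bound $E(u_i)$ for $n-M<i\le n$.

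Let $v$ be any function of level $i$ whose nonzero nodal values lie within $\ell_i$ of $\Omega$, with $\|\nabla v\|_\infty\le R$. Let $t^\circ$ be the center of $\Omega$, and put

$$\lambda=1+4H_0,\qquad\tilde v(t)=\lambda^{-1}v\big(t^\circ+\lambda(t-t^\circ)\big).$$

Then (11) applies to $\tilde v$. Since $G$ vanishes to second order at $z=0$, a change of variables gives $|E(v)-E(\tilde v)|\le CH_0\|\nabla v\|^2$. Fix $H_0$ so small that $E(v)\ge-2\varepsilon\|\nabla v\|^2$. Then fix $M$ so that $C/M\le\varepsilon$ in (9). For small $h$ we have $n\ge M$.

Because $\ell_i\ge2^{-M}H_0$, these $v$ have a bounded number of nodal values. In the variables $v(a)/\ell_i$ they fill one of finitely many polytopes. Lemma 1, with $z=Dv$, applies to $E(v)+3\varepsilon\|\nabla v\|^2$ in a single block. Thus

$$E(u_i)\succeq-3\varepsilon\|\nabla u_i\|^2\succeq-3\varepsilon\|\nabla u\|^2.$$

Altogether $W_h(u)\succeq-\big((C_d+4)\varepsilon+Ch\big)\|\nabla u\|^2$. Since $\varepsilon$ is arbitrary, (12) follows. □

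For a $C^1$ extremal $y$ of (3), let $W$ be $L(t,y+u,\nabla y+\xi)$ with its terms of degree at most 1 in $z$ removed. Then $\int W(t,v,\nabla v)=J(y+v)-J(y)$. Theorem 1 is therefore a necessary and sufficient condition for $y$ to be a global minimizer in $X$. To remove $\varepsilon$ we use three conditions.

**(P1) Stability:** There are distinct minimizers $y^1,\dots,y^m\in X$ and $\gamma>0$ such that

$$J(u)-\min_XJ\ge\gamma\min_\nu\|\nabla(u-y^\nu)\|^2\qquad\text{for all }u\in X.$$

**(P2) Regularity:** Each $y^\nu$ is in $C^1(\overline\Omega)$, and $\|\nabla y^\nu\|_\infty<R$.

**(P3) Consistency:** For small $h$, $J_h$ has stationary points $Y_h^\nu$ with $\|\nabla(Y_h^\nu-y^\nu)\|_\infty\to0$.

The points $Y_h^\nu$ are not assumed to be minimizers. Their existence often follows from the standard consistency and symmetry arguments for uniform meshes.

**Lemma 6.** *Condition (P1) implies (P3) in each of the following cases:*

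*(a) $d=1$ and each $y^\nu$ is in $C^2(\overline\Omega)$;*

*(b) $d\le3$, each $y^\nu$ is in $C^4(\overline\Omega)$, and $t_T$ is the barycenter of $T$.*

*Proof.* Let $y=y^\nu$, and let $\bar y\in X_h$ be its interpolant. Comparison with $J'(y)=0$ gives $|J_h'(\bar y)\varphi|\le Ch\|\nabla\varphi\|$ for $\varphi\in X_h$.

In case (b), let $\varphi_a$ be the hat function at an interior node $a$. After scaling its support to unit size, we can write

$$h^{-d}J_h'(\bar y)\varphi_a=\alpha(h)+\beta(h)/h,$$

where $\alpha$ collects the terms with $L_u$ and $\beta$ those with $L_\xi$. Both are $C^3$ functions of the signed step, with uniform bounds. The triangulation is symmetric about $a$, so $\alpha$ is even and $\beta$ is odd. The expression thus equals $e(a)+O(h^2)$, where $e=\alpha(0)+\beta'(0)$ is continuous in $a$. Testing the first estimate with interpolants of smooth functions shows that $e=0$. Hence $|J_h'(\bar y)\varphi|\le Ch^2\|\nabla\varphi\|$.

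In both cases $J_h'(\bar y)$ has norm $o(h^{d/2})$. By (P1), $J''(y)[\varphi,\varphi]\ge2\gamma\|\nabla\varphi\|^2$. On $X_h$ we have $\|\nabla\varphi\|_\infty\le Ch^{-d/2}\|\nabla\varphi\|$. So $J_h$ is uniformly strongly convex on a ball $\|\nabla(u-\bar y)\|\le ch^{d/2}$. Its minimizer over this ball is within $o(h^{d/2})$ of $\bar y$. It is therefore stationary and satisfies (P3). □

We first treat a unique minimizer, and omit the index $\nu$.

**Theorem 2 (Exactness Theorem).** *Assume (P1)–(P3) with $m=1$, and put $\theta_h=J_h(Y_h)$. There is an $r$ such that, for all sufficiently small $h$,*

$$J_h(u)-\theta_h-\tfrac\gamma2\|\nabla(u-Y_h)\|^2\in\mathcal M_r(R).\tag{13}$$

*Consequently $Y_h$ is the only minimizer of $J_h$ on $K_h(R)$, and*

$$\min_{K_h(R)}J_h=\max\{\theta:\ J_h-\theta\in\mathcal M_r(R)\}.\tag{14}$$

*Proof.* Put $\delta=u-Y_h$. Since $Y_h$ is stationary,

$$J_h(u)-\theta_h=\sum_T|T|\,W_T\big(\delta(t_T),\nabla\delta|_T\big),$$

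where $W_T$ is the Taylor remainder of $L$ at $(t_T,Y_h(t_T),\nabla Y_h|_T)$. Let $W$ be the remainder at $y$. By (P2) and (P3), the coefficients of $W_T-W(t_T,\cdot)$ tend to zero uniformly in $T$.

Work in the variables of $\delta$, with the bound $2R$. By (R3) and Lemma 2,

$$J_h-\theta_h\succeq W_h(\delta)-o(1)\|\nabla\delta\|^2.$$

By (P1), Theorem 1 applies to $W-\gamma|\xi|^2$. With $\varepsilon=\gamma/4$ it gives (13) in these variables.

Let $x$ be a variable of $u$, and let $\bar x$ be its value at $Y_h$. Then $|\bar x|\le R$, and

$$4R^2-(x-\bar x)^2=2(R^2-x^2)+2(R^2-\bar x^2)+(x+\bar x)^2.$$

This converts the representation to the variables of $u$. The remaining assertions hold because the elements of $\mathcal M_r(R)$ are nonnegative on $K_h(R)$. □

The right side of (14) is a semidefinite program with $O(h^{-d})$ matrix blocks of bounded size. It is set up without knowledge of $y$. By (13), every optimal moment functional of its dual annihilates $\|\nabla(u-Y_h)\|^2$, so its first moments are $Y_h$. By the inclusion noted in § 2, Lasserre's relaxation of order $r+1$ is exact as well.

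## 5. Convergence of the Newton Method

For $d=1$ the coarse levels can be replaced by a total derivative. The next lemma is a form of Carathéodory's classical method. Smooth strict subsolutions are constructed in a related setting in [16].

**Lemma 7.** *Let $d=1$, and let the remainder $W$ satisfy $\int W(t,v,\dot v)\ge\gamma\|\dot v\|^2$ on $X$, with $\gamma>0$. For every $R$ there are $c>0$ and a polynomial $S(t,u)$, with no terms of degree less than 2 in $u$, such that*

$$W-S_t-S_u\cdot\xi\ge c|z|^2\qquad\text{on }[0,1]\times Z_R.$$

*Proof.* Let $W_1=W-\frac\gamma4|z|^2+\varepsilon_1|z|^q$, with $q$ as in Lemma 5 and $\varepsilon_1>0$ so small that $\varepsilon_1|z|^q\le\frac\gamma8|z|^2$ on $Z_R$. Extend the coefficients as constants outside $[0,1]$. A small dilation of time gives $\tau,c_1>0$ such that

$$\int_I W_1(t,v,\dot v)\ge c_1\int_I\big(|v|^2+|\dot v|^2\big)$$

for all Lipschitz $v$ vanishing at the ends of $I=[-\tau,1+\tau]$.

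Let $V(t,u)$ be the infimum of $\int_{-\tau}^tW_1$ over Lipschitz paths from $0$ to $u$. It is upper semicontinuous. Comparison with a straight path from $(-\tau,0)$ bounds it above. Continuation by a straight path to $(1+\tau,0)$ bounds it below. Thus $|V|\le C|u|^2$ for bounded $u$ and $t$ near $[0,1]$. Appending a short segment of slope $\xi$ shows that

$$V_t+V_u\cdot\xi\le W_1\tag{15}$$

in the sense of distributions, for each $\xi$.

The quadratic part $W_2$ of $W_1$ satisfies the same integral inequality. Jacobi's theory [17, Chapter 2] therefore gives a symmetric $C^1$ solution $P(t)$ of a Riccati equation such that $S_0=u^TP(t)u$ satisfies

$$W_2-(S_0)_t-(S_0)_u\cdot\xi\ge\tfrac{c_1}2|z|^2$$

for $t$ near $[0,1]$. Hence $S_0$ satisfies (15) for small $|z|$. Weierstrass' necessary condition gives $W_1(t,0,\xi)\ge c_1|\xi|^2$. So for some $\rho>0$, $S_0$ satisfies (15) whenever $|u|\le\rho$ and the entries of $\xi$ lie in $[-R,R]$.

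Take a logarithmic cut-off $0\le\chi(u)\le1$, equal to 1 near 0, supported in $|u|<\rho$, and with $|u||\chi_u|\le\eta$. Then $\chi S_0+(1-\chi)V$ satisfies (15) up to $C\eta|u||\xi|$. Mollify it, approximate by a polynomial in $C^3$, and delete the terms of degree at most 1 in $u$. Call the result $S$.

Near $u=0$ the function being approximated is $S_0$, so we can arrange $|(S-S_0)_t|\le\eta|u|^2$ and $|(S-S_0)_u|\le\eta|u|$. Away from $u=0$ the additional error in (15) is uniformly as small as we like. Therefore $W-S_t-S_u\cdot\xi\ge(\frac\gamma8-C\eta)|z|^2$, and we take $\eta$ small. □

**Theorem 3 (Convergence Theorem).** *Assume (P1)–(P3) with $m=1$, and let $h$ be small. Then (2) holds on $K_h(R)$, with $\theta_h=J_h(Y_h)$ and $O(h^{-d})$ residuals of the form $P$ or $P\sqrt{4R^2-x^2}$. Here $P$ has bounded degree in the variables of one block of bounded order for $\delta=u-Y_h$, and $x$ is one of these variables.*

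*Let $\|\nabla\delta\|_\infty\le R$, let $u^+$ be given by (1), and put $\delta^+=u^+-Y_h$. With $C$ independent of $h$:*

*(a) $\|\nabla\delta^+\|\le C\|\nabla\delta\|_\infty\|\nabla\delta\|$. In particular, (1) is locally quadratically convergent on each mesh.*

*(b) For $d=1$ and the Euler scheme, the residuals can be chosen to depend on two consecutive nodal values each, and so that*

$$\|\dot\delta^+\|_\infty\le C\|\dot\delta\|_\infty^2.$$

*Then (1) converges quadratically in a $W^{1,\infty}$ ball whose radius is independent of $h$.*

*Proof.* (a) Take the representation (13) in the variables of $\delta$. Each $\sigma$ is a sum of a bounded number of squares. Adjoin the linear residuals whose squares add up to $\frac\gamma2\|\nabla\delta\|^2$. The Jacobian $A=D\mathbf f(u)$ then satisfies $|A\varphi|^2\ge\frac\gamma2\|\nabla\varphi\|^2$. Hence $\delta^+=A^\dagger(A\delta-\mathbf f(u))$, and

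$$\tfrac\gamma2\|\nabla\delta^+\|^2\le|A\delta-\mathbf f(u)|^2.$$

Put $\mu=\|\nabla\delta\|_\infty$ and $g(\tau)=\mathbf f(Y_h+\tau\delta)$ for $|\tau|\le R/\mu$. By (2), $|g(\tau)|\le C\mu^{-1}\|\nabla\delta\|$. The square roots are bounded below, and their derivatives of order $i\le2$ in $\tau$ are $O(\mu^i)$. Markov's inequality, applied to the vector of polynomial factors, gives $|g''|\le C\mu\|\nabla\delta\|$. Since $g(0)=0$, we obtain

$$|A\delta-\mathbf f(u)|=|g'(1)-g(1)|\le C\mu\|\nabla\delta\|.$$

(b) Take $S$ from Lemma 7, for the remainder at $y$ and the bound $2R$. Let $t_k=kh$, let $W_k$ be the remainder $W_T$ of the interval $[t_k,t_{k+1}]$, and put

$$g_k(z)=W_k(z)-\frac{S(t_{k+1},u+h\xi)-S(t_k,u)}h.$$

For small $h$ we have $\frac c2|z|^2\le g_k\le C|z|^2$ on $Z_{2R}$. The terms with $S$ telescope, so $J_h-\theta_h=h\sum_k g_k(z_k)$ with $z_k=(\delta(t_k),D\delta(t_k))$.

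Apply Lemma 1 to $g_k-\frac c4|z|^2$. This gives $g_k=|F_k|^2$, where the vector $F_k$ includes $\frac12\sqrt c\,z$ and vanishes at 0. Its polynomial factors have bounded degree and are bounded on $Z_R$. So $F_k$ is bounded in $C^2(Z_R)$, uniformly in $k$ and $h$.

Let $A_k=DF_k(z_k)$ and $b_k=A_kz_k-F_k(z_k)=O(\mu^2)$. The new error minimizes $h\sum|A_kz_k^+-b_k|^2$, and $A_k^TA_k\ge\frac c4I$. Thus $\|\dot\delta^+\|$ and $\|\delta^+\|_\infty$ are $O(\mu^2)$.

Split $A_k^T(A_kz_k^+-b_k)=(\alpha_k,\beta_k)$ according to $(u,\xi)$. Then $h\sum(|\alpha_k|+|\beta_k|)=O(\mu^2)$. The normal equations read $\beta_k-\beta_{k-1}=h\alpha_k$, so $\max_k|\beta_k|=O(\mu^2)$. Finally,

$$\beta_k=(A_k^TA_k)_{\xi\xi}\,D\delta^+(t_k)+O(\mu^2),$$

and this matrix is at least $\frac c4I$. This proves (b). □

## 6. Generalization to Several Minimizers

Several minimizers occur naturally in problems with symmetry. To treat them, adjoin to the variables of every block all variables of the levels with $1/r\le\ell_j\le1/8$. Denote the resulting cone by $\mathcal M_r^+(R)$. It still has $O(h^{-d})$ blocks of bounded size, and it lies in Lasserre's cone of order $r+1$.

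**Theorem 4.** *Assume (P1)–(P3), with any $m$, and put $\theta_h=\min_\nu J_h(Y_h^\nu)$. There is an $r$ such that $J_h-\theta_h\in\mathcal M_r^+(R)$ for all sufficiently small $h$. Hence (14) holds with $\mathcal M_r^+(R)$.*

*Proof.* Choose a smooth compactly supported $g$ with $\sum_i\int|g_i|\le1$ such that $s(v)=\int g\cdot v$ takes distinct values $s_\nu$ at the $y^\nu$.

We first extend Theorem 1. Let $\Phi$ be continuous on $\mathbb R$ and equal on $[-R,R]$ to a polynomial divisible by $s^2$. Suppose that $\int W(t,v,\nabla v)+\Phi(s(v))\ge0$ on $X$. Then for every $\varepsilon>0$, every sufficiently small $H_0$, and small $h$,

$$W_h(u)+\Phi(s(u_n))\succeq-\varepsilon\|\nabla u\|^2.\tag{16}$$

Here $\Phi$ denotes the polynomial, and $H_0/2<\ell_n\le H_0$.

Indeed, (10) was used twice in Lemma 5. In the oscillation step, $s(v)$ changes arbitrarily little. In the concentration step, $\Phi(s(v))=O(\tau^{2d+2})$ disappears after division by $\tau^d$. So Lemma 5 holds with $\Phi(s(v))$ added to the left side of (11). In the last step of the proof of Theorem 1, $u_n$ is a linear function of $v=u_i$. Lemma 2 and a change of variables give $|s(u_n)-s(\tilde v)|\le CH_0\|\nabla v\|$. Thus Lemma 1 applies to $E(v)+\Phi(s(u_n))+3\varepsilon\|\nabla v\|^2$, and (16) follows.

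Let $\Psi(s)=\prod_\nu(s-s_\nu)^2$. For each $\nu$, condition (P1) gives

$$J(u)-\min J\ge c\,\Psi(s(u)),\qquad J(u)-\min J\ge c\|\nabla(u-y^\nu)\|^2-C(s(u)-s_\nu)^2.\tag{17}$$

In the first inequality $\Psi$ is continued by constants outside $[s_\nu-2R,s_\nu+2R]$, so that $\Psi(s)\le C\min_\mu(s-s_\mu)^2$. For the second, let $y^\mu$ be the minimizer nearest to $u$, and use

$$\|\nabla(y^\mu-y^\nu)\|\le C|s_\mu-s_\nu|\le C\big(\|\nabla(u-y^\mu)\|+|s(u)-s_\nu|\big).$$

Put $x=s(u_n)$, a form of weight at most 1. Its value at $Y_h^\nu$ is $x_\nu=s_\nu+O(H_0)+o(1)$. Let $\Psi_h(x)=\prod_\nu(x-x_\nu)^2$ and $a_\nu=\|\nabla(u-Y_h^\nu)\|^2$.

Apply (16) to both inequalities (17), with the bound $2R$, as in the proof of Theorem 2. Use one small $H_0$ for all $\nu$. By (R3), replacing the nodes $s_\mu-s_\nu$ by $x_\mu-x_\nu$ costs at most $\varepsilon(x-x_\nu)^2$. Since $\theta_h\le J_h(Y_h^\nu)$, we get

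$$J_h-\theta_h\succeq c\Psi_h(x)-\varepsilon(x-x_\nu)^2-\varepsilon a_\nu,\qquad J_h-\theta_h\succeq\tfrac c2a_\nu-C(x-x_\nu)^2.$$

For $\varepsilon\le c/2$, eliminating $a_\nu$ gives

$$J_h-\theta_h\succeq\tfrac c2\Psi_h(x)-C\varepsilon(x-x_\nu)^2,\tag{18}$$

with $c$ and $C$ independent of $\varepsilon$.

From now on $\succeq$ refers to $\mathcal M_r^+(R)$, so we may multiply by squares of polynomials in $x$. Let $\pi_\nu=\prod_{\mu\ne\nu}(x-x_\mu)$ and $\Delta=\sum_\nu\pi_\nu^2$. The $x_\nu$ stay separated, so $\Delta$ has a positive lower bound on $\mathbb R$ that is independent of $\varepsilon$ and $h$. Multiply (18) by $\pi_\nu^2$ and sum. For small $\varepsilon$,

$$\Delta(x)\,(J_h-\theta_h)\succeq\Psi_h(x)\big(\tfrac c2\Delta(x)-mC\varepsilon\big)\succeq c'\Psi_h(x),\qquad c'>0,$$

because a nonnegative polynomial in one variable is a sum of squares.

It remains to remove $\Delta$. Let $b_0$ interpolate $\Delta^{-1/2}$ and its derivative at the $x_\nu$. Let $b_1$ be a polynomial approximation of the smooth function $(\Delta^{-1/2}-b_0)/\Psi_h$ on $[-R,R]$. Then $b=b_0+\Psi_hb_1$ satisfies $1-b^2\Delta=\Psi_he$, where the polynomial $e$ is as small as we like on $[-R,R]$. The degrees needed do not depend on $h$, since these smooth functions have uniformly bounded derivatives. Now

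$$J_h-\theta_h=(b^2\Delta+\Psi_he)(J_h-\theta_h)\succeq\Psi_h\sum_T|T|\Big[c'b^2+e\cdot\big(L(t_T,u(t_T),\nabla u|_T)-\theta_h\big)\Big].$$

For small $e$, each bracket is uniformly positive and bounded on $[-R,R]\times Z_R$. Lemma 1 with $z=1$ represents it, and $\Psi_h$ is a square. □

## 7. Examples

**Example 1 (Ginzburg–Landau type energies).** Let $L=|\nabla u|^2+V(t,u)$, with $V\ge0$ a polynomial. Suppose that $J$ has finitely many minimizers in $H_0^1$, all Lipschitz and with coercive second variation. Then (P1) holds.

Indeed, a sequence violating (P1) with constants tending to zero is bounded in $H^1_0$, and hence minimizing. Both terms of $J$ are weakly lower semicontinuous, so a subsequence converges strongly to some $y^\nu$. Since $V\ge0$, the Taylor remainder of $V$ at $y^\nu$ is at least $\frac12V_{uu}[\delta,\delta]-C\min(|\delta|^2,|\delta|^3)$. By Sobolev's inequality, the integral of the last term is $o(\|\nabla\delta\|^2)$. This contradicts the coercivity of the second variation.

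**Example 2 (A problem that needs many scales).** Let $d=p=3$. There are nonnegative biquadratic forms in $(a,k)\in\mathbb R^3\times\mathbb R^3$ that are not sums of squares [18, 19]. The cone of sums of squares is closed. Adding a small multiple of $|a|^2|k|^2$ therefore gives a quadratic form $q$ on matrices such that $q(a\otimes k)\ge\gamma|a|^2|k|^2$ and $q(a\otimes k)$ is not a sum of squares.

Take $L=q(\nabla u)$. Plancherel's theorem gives (P1) with $y=0$, and (P2), (P3) are trivial. So Theorem 2 applies, with $\theta_h=0$.

**Theorem 5.** *For this $L$ and every $r$, there is $c>0$ such that, for small $h$, every representation of $J_h$ in $\mathcal M_r(R)$ uses blocks of at least $c\log(1/h)$ different levels.*

*Proof.* All squares in the representation vanish at $u=0$. Taking quadratic parts gives $J_h=\sum x^2$, where each

$$x(u)=\sum_b\alpha_b\cdot u_j(b)$$

involves a bounded number of neighboring nodes of one of the levels used.

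Separate $q(a\otimes k)$ from the cone of sums of squares. Since point evaluations span the dual space, there are finitely many real $c_\nu$ and vectors $a_\nu,k_\nu$ such that

$$\sum c_\nu\,q(a_\nu\otimes k_\nu)<0,\qquad\sum c_\nu(a_\nu\cdot Ak_\nu)^2\ge0\quad\text{for all matrices }A.\tag{19}$$

By adding terms with $k_\nu=0$ we may also assume $\sum c_\nu a_\nu a_\nu^T\ge I$.

Fix a smooth real $\chi\ne0$ supported in $(3/8,5/8)^3$. Let $v_\nu$ be the interpolant of $\lambda^{-1}\chi(t)e^{i\lambda k_\nu\cdot t}a_\nu$. For a quadratic form $g$ on $X_h$, put

$$\Lambda(g)=\sum c_\nu\big[g(\operatorname{Re}v_\nu)+g(\operatorname{Im}v_\nu)\big].$$

Then $\Lambda(J_h)=\|\chi\|^2\sum c_\nu q(a_\nu\otimes k_\nu)+O(\lambda^{-1}+\lambda h)$. So there are $c_0,\lambda_0>0$ such that

$$\Lambda(J_h)\le-c_0\qquad\text{for }\lambda_0\le\lambda\le(\lambda_0h)^{-1}.$$

Consider one form $x$ of level $j$, and write $\ell=\ell_j$. Call a node *relevant* if it lies within $\ell$ of the support of $\chi$. Let $|\alpha|^2=\sum|\alpha_b|^2$, summed over relevant nodes. There is a real vector measure $\mu$, of mass at most $C|\alpha|$ and supported within $C\ell$ of a point $t_0$, such that

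$$\Lambda(x^2)=\lambda^{-2}\sum c_\nu\Big|a_\nu\cdot\int e^{i\lambda k_\nu\cdot(t-t_0)}\,d\mu\Big|^2.$$

This is always at least $-C\lambda^{-2}|\alpha|^2$.

For $\lambda\ell\le1$, let $m_0$ and $m_1$ be the moments of $\mu$ of orders 0 and 1 about $t_0$. The integral has real part $m_0+O(\lambda^2\ell^2|\alpha|)$ and imaginary part $\lambda m_1k_\nu+O(\lambda^3\ell^3|\alpha|)$. The real parts contribute to the sum at least

$$|m_0|^2-C|m_0|\lambda^2\ell^2|\alpha|-C\lambda^4\ell^4|\alpha|^2\ge-C'\lambda^4\ell^4|\alpha|^2.$$

By (19), the imaginary parts satisfy a lower bound of the same form. In all cases, therefore,

$$\Lambda(x^2)\ge-C\ell_j^2\,e_j(\lambda)\,|\alpha|^2,\qquad e_j(\lambda)=\min\big(\lambda\ell_j,(\lambda\ell_j)^{-1}\big)^2.\tag{20}$$

Next we bound the coefficients. For each relevant node $b$ there is a scalar mesh function $\psi$, supported in $\Omega$, with $\psi_j(b)=1$, $\psi_j=0$ at all other nodes, and $\|\nabla\psi\|^2\le C\ell$. For $j=0$ take the hat function.

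For $j\ge1$, consider in one variable the two hats centered at $b$ with half-widths $\ell$ and $\ell/2$. They pass the fractions $(1-4^{-j})/6$ and $(\frac12-2\cdot4^{-j})/6$ of their mass to each neighboring node of level $j$, and nothing to more distant nodes. These fractions differ by at least $1/12$. So a combination with bounded coefficients has the required averages, and we take the tensor product of such combinations.

Evaluate $J_h=\sum x^2$ at $\psi$ times each coordinate vector. This gives $\sum_x|\alpha_b|^2\le C\ell$, where $x$ runs through the forms of level $j$. There are $O(\ell^{-3})$ relevant nodes, so $\sum_x|\alpha|^2\le C\ell^{-2}$. With (20),

$$c_0\le-\Lambda(J_h)\le C\sum_{j\text{ used}}e_j(\lambda).$$

Sum this over the powers of two $\lambda$ between $\lambda_0$ and $(\lambda_0h)^{-1}$. Their number is of order $\log(1/h)$, and each level contributes a bounded amount to the right side. □
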